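# Almost Sure Failure of Bayesian Sampling in a Nearly Linear Two-Armed Contextual-Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual-bandit algorithm usually judges its actions through a regression model that is only approximately correct. May, Korda, Lee and Leslie (2012) showed that Local Thompson Sampling (LTS) and Optimistic Bayesian Sampling (OBS) attain the optimal average reward when the regression is consistent. We show that, for linear regression, this guarantee has no approximate version.

For every $\varepsilon>0$ we construct a problem with two actions, independent and identically distributed regressors, and four bounded features specific to each action. Its mean rewards lie in $[-1,1]$ and are uniformly within $\varepsilon$ of linear. With probability one, LTS and OBS with Gaussian linear models incur long-run regret of at least $1-\varepsilon$ per round, about twice that of tossing a coin. So does every policy that is greedy in the limit with respect to ridge estimates and whose design matrices grow without bound in all directions. The result is asymptotic, and the features are very badly conditioned.

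We also show that, under a non-degeneracy condition, no example defeats all such policies if one of the two reward functions is known.

**Keywords:** contextual bandits, Thompson sampling, misspecification, least squares, lower bounds

## 1. Introduction

An agent that learns by regression chooses the data on which the regression is fitted. If the model is correct, this choice affects how quickly the agent learns. If the model is slightly wrong, it also affects what is learned, and hence which data are collected next. This article asks how much harm that feedback can do.

May et al. (2012) analyse LTS and OBS in two stages. They first show that the algorithms are greedy in the limit with infinite exploration (GLIE), and point out that this stage allows a linear model to be fitted to non-linear rewards. They then add the assumption that the regression is consistent (their Assumption 4) and deduce that the average reward is optimal. One might hope that a model accurate to within $\varepsilon$ would give a loss that vanishes with $\varepsilon$, at least for two actions and a fixed number of features.

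Theorem 1 shows that this is false. For each $\varepsilon$ there is a single problem on which every GLIE least-squares policy, in the sense of Assumptions 1 and 2 below, almost surely selects the worse of two actions in nearly every round. The problem does not depend on a horizon, the noise level, the prior variance or the policy. Theorem 2 shows that, for non-degenerate problems, such an example needs both actions to be estimated.

### 1.1 Problem Formulation

Regressors $x_1,x_2,\ldots$ are drawn independently from a distribution $P$ on a compact set $\mathcal X$. After seeing $x_t$, the agent selects $a_t\in\{1,2\}$ and receives $r_t=f_{a_t}(x_t)+z_{t,a_t}$. The functions $f_a$ are continuous. The $z_{t,a}$ are independent and identically distributed with mean zero and finite variance, and are independent of the regressors and of the agent's randomisation.

Each action has a continuous feature map $\phi_a:\mathcal X\to[-1,1]^d$ and its own regression, as in the disjoint model of Li et al. (2010). For a fixed $\lambda>0$, put

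$$V_{t,a}=\lambda I+\sum_{i<t:\,a_i=a}\phi_a(x_i)\phi_a(x_i)^T,\qquad \hat\theta_{t,a}=V_{t,a}^{-1}\sum_{i<t:\,a_i=a}\phi_a(x_i)r_i,$$

and $\hat f_{t,a}(x)=\phi_a(x)^T\hat\theta_{t,a}$. These are the posterior means in a Gaussian linear model with independent centred isotropic priors.

**Definition 1** *The problem is $\varepsilon$-linear if there are vectors $\theta_a^\circ$ such that $|f_a(x)-\phi_a(x)^T\theta_a^\circ|\le\varepsilon$ for all $x$ and $a$.*

We write $f^*=\max(f_1,f_2)$ and measure performance by the regret $R_T=\sum_{t\le T}[f^*(x_t)-f_{a_t}(x_t)]$.

### 1.2 Motivation for the Construction

This subsection is informal. Suppose first that $f_2$ is known. Under greedy selection, the expected update of the remaining regression is a preconditioned gradient step on

$$\mathbb E\big(\max\{\phi_1(x)^T\theta,\,f_2(x)\}-f_1(x)\big)^2.$$

A minimiser of this loss is a rest point with regret $O(\varepsilon)$. The gradient structure survives with two estimated actions if their true means agree wherever the two estimates compete. To rule out every good rest point we must break this structure using only a small perturbation.

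We use regressors indexed by $y\in[-N,N]$, on which coefficients $u$ and $v$ act through $ue^{-y}$ and $ve^y$. Multiplying every $u$ and dividing every $v$ by one factor merely translates $y$. The loss therefore has a nearly flat valley whose length is of order $N$. A bias in a third coefficient keeps the fitting errors of order one on a short stretch of $y$, which travels as the estimates move along the valley.

We then make the two means differ by $\kappa$ where the estimates compete. This produces a force of order $\kappa$ along the valley. Its cost in squared misspecification is of order $N\kappa^2$, whereas the work it can do is of order $N\kappa$. With $\kappa=N^{-3/4}$, the cost vanishes and the work diverges. That work is spent on driving the better action away from a set of regressors on which the linear model is exactly correct.

### 1.3 Related Work

Du et al. (2020) and Lattimore et al. (2020) showed that, with many actions, a uniform error $\varepsilon$ can be amplified by roughly $\sqrt d$. Maran and Szepesvári (2026) discuss regret floors that persist along nested models of growing dimension. Ghosh et al. (2017) prove linear regret under a large deviation from linearity. In our example the error is arbitrarily small, while the dimension and the number of actions are fixed.

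There is no information-theoretic obstacle in this regime. With $K$ actions, the algorithms of Foster and Rakhlin (2020), Foster et al. (2020) and Krishnamurthy et al. (2021b) lose only $O(\varepsilon\sqrt K)$ per round to misspecification.

Two earlier examples are closest to ours. Lattimore et al. (2020) make LinUCB fail on a prescribed sequence of contexts. Krishnamurthy et al. (2021a, Appendix E) give a two-action stochastic problem with small mean square approximation error, in which the fit to data from the optimal policy recommends a poor policy. Our error bound is uniform, our regressors are independent and identically distributed, and our conclusion concerns the almost sure long-run behaviour of the adaptive process itself.

Rest points of misspecified learning are the Berk–Nash equilibria of Esponda and Pouzo (2016). The passage to a differential inclusion for action frequencies, used in §3.1, follows Benaïm et al. (2005) and Esponda et al. (2021). Dai et al. (2026) study the posterior dynamics of misspecified Thompson sampling. Lemma 3 uses a continuous-time form of the familiar log-determinant argument (see Abbasi-Yadkori et al., 2011). The term GLIE is due to Singh et al. (2000).

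## 2. Construction

Let $N$ be large, and set

$$\kappa=N^{-3/4},\qquad L=(\log N)^2,\qquad u_0=e^{L-N},\qquad \rho(y)=\frac1N+30\min\big\{1,\sqrt{u_0e^{-y}}\big\}.$$

Throughout, $C$ is an absolute constant that may change from line to line. In statements about the construction, asymptotic notation refers to $N\to\infty$. When $a$ is an action, $b$ is the other action.

We first describe an unscaled problem, with a finite measure $m$ in place of $P$ and means $g_a$ in place of $f_a$. The set $\mathcal X\subset\mathbb R$ is a disjoint union of finitely many *pieces*. Each piece is either a point or a copy of $[-N,N]$ with coordinate $y$. On each piece, an action is of one of two kinds.

- An *active* action has features $(\psi_a(x),0)$ with $\psi_a(x)\in\mathbb R^3$. We specify $\psi_a$ by giving the fitted value $\hat g_a=\psi_a^T\theta_a$ as a linear form in $\theta_a=(\eta_a,u_a,v_a)$.
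- A *passive* action has features $(0,0,0,-g_a(x))$, and we put $\psi_a(x)=0$.

For each $a\in\{1,2\}$ we include the following pieces. Each anchor row describes a pair of points, one for each sign.

| Piece | Measure $m$ | $\hat g_a$ | $g_a$ | $\hat g_b$ | $g_b$ |
|---|---|---|---|---|---|
| $\eta$-anchors | $5$ each | $\pm\eta_a$ | $\pm1$ | passive | $-L$ |
| $u$-anchors | $1$ each | $\pm e^{-2N}u_a$ | $0$ | passive | $-L$ |
| $v$-anchors | $1$ each | $\pm e^{-2N}v_a$ | $0$ | passive | $-L$ |
| window | $dy$ | $\eta_a-u_ae^{-y}-v_ae^{y}$ | $0$ | passive | $0$ |
| contact | $dy$ | $-u_ae^{-y}$ | $-\kappa$ | $-v_be^{y}$ | $0$ |
| $u$-booster | $\rho(y)\,dy$ | $-u_ae^{-y}$ | $-1$ | passive | $-1$ |
| $v$-booster | $\rho(y)\,dy$ | $-v_ae^{-y}$ | $-1$ | passive | $-1$ |
| target | $\frac\kappa2\,dy$ | $-u_ae^{-y}$ | $0$ | passive | $-1$ |

Now fix $\varepsilon\in(0,1)$. The two targets have total mass $2\kappa N=2N^{1/4}$, and there are twenty other pieces. Let $Z=2N^{1/4}/(1-\varepsilon/2)$. Define $\omega=1$ on the targets and $\omega=\sqrt{40m(Y)/(\varepsilon Z)}$ on each other piece $Y$. Multiply all features and means by $\omega$, so that $f_a=\omega g_a$, and put

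$$P(dx)=\frac{m(dx)}{Z\,\omega(x)^2}.$$

This is a probability distribution giving mass $1-\varepsilon/2$ to the targets. Finally, divide the first three features by a constant large enough to bring them into $[-1,1]$.

The factor $\omega$ does not change which fitted value is larger, and it cancels from population least-squares criteria. The final division only changes the units of $\theta_a$.

On every non-target piece we have $m(Y)g_a^2\le CL^2$ for both actions, so $f_a^2\le CL^2/(\varepsilon N^{1/4})$ there. For large $N$ this is at most $\varepsilon^2$. All features and means then lie in $[-1,1]$, and the problem is $\varepsilon$-linear with

$$\theta_1^\circ=\theta_2^\circ=(0,0,0,-1).$$

On the targets this linear model is exact, and the passive action is worse by exactly $1$.

## 3. Analysis

We consider any policy that satisfies the following two assumptions on the problem of §2. They are verified for particular algorithms in §4.

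**Assumption 1** *Almost surely, $\lambda_{\min}(V_{t,a})\to\infty$ for both actions.*

**Assumption 2** *Almost surely, for every $\gamma>0$, the number of $t\le T$ with $\hat f_{t,a_t}(x_t)<\max_a\hat f_{t,a}(x_t)-\gamma$ is $o(T)$.*

### 3.1 Reduction to Deterministic Paths

The matrix $V_{t,a}$ is block diagonal, with blocks of sizes three and one. The anchors prevent the larger block from degenerating.

**Lemma 1** *Suppose that Assumption 2 holds and that $(V_{t,a})_{44}\to\infty$ almost surely for both actions. Then, almost surely, $(\hat\theta_{t,a})_4\to-1$, and the smallest eigenvalue of the $3\times3$ block of $V_{t,a}/t$ has a positive lower limit.*

**Proof** Whenever the fourth feature is non-zero, the mean reward is exactly its negative. The first claim therefore follows from the strong law for square-integrable martingales.

In each anchor pair of action $a$, at least one point has $\hat f_{t,a}\ge0$. Such a point can be chosen before $x_t$ is drawn, so it is presented in a positive limiting fraction of rounds. The fitted value of action $b$ there converges to a negative number. By Assumption 2, action $a$ is selected in all but a vanishing fraction of these rounds. The three pairs supply the three coordinate directions. ■

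We describe the long-run behaviour on a logarithmic time scale $s$.

**Definition 2** *A limit path is a measurable family of probability vectors $\pi_s(x,\cdot)$ on $\{1,2\}$, for $s\in\mathbb R$ and $x\in\mathcal X$, with two properties. First, with $\mu_s=\int_{-\infty}^se^{s'-s}\pi_{s'}\,ds'$, the matrices*

$$S_a(s)=\int\mu_s(x,a)\,\psi_a\psi_a^T\,dm$$

*are invertible. Second, put $\theta_a(s)=S_a(s)^{-1}\int\mu_s(x,a)\psi_ag_a\,dm$, and let $\hat g_a$ equal $\psi_a^T\theta_a(s)$ for an active action and $g_a$ for a passive one. Then, for almost every $(s,x)$, the vector $\pi_s(x,\cdot)$ is supported on actions that maximise $\hat g_a(x)$.*

**Lemma 2** *Under Assumptions 1 and 2, the following holds almost surely. Every sequence $T_n\to\infty$ has a subsequence along which the empirical distribution of $(x_t,a_t)_{t\le T_n}$ converges weakly to $\mu_0(x,a)P(dx)$, for some limit path.*

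**Proof** We work on the almost sure event on which Lemma 1 and Assumption 2 apply, the empirical distribution of the regressors converges to $P$, and $T^{-1}\sum_{t\le T}1\{a_t=a\}\phi_a(x_t)z_{t,a}\to0$.

Let $\nu_n$ put mass $1/T_n$ on each point $(t/T_n,x_t,a_t)$, $t\ge1$. A subsequence converges vaguely to a measure $\nu$ whose marginal on the first two coordinates is $dr\,P(dx)$. Hence $\nu=\pi_{\log r}(x,a)\,dr\,P(dx)$ for some measurable $\pi$.

The normalised sufficient statistics at time $\lfloor rT_n\rfloor$ converge locally uniformly in $r>0$. By Lemma 1, the limiting matrices $S_a$ are invertible. The fitted values therefore converge to $\omega\hat g_a$, evaluated at $s=\log r$, uniformly in $x$ and locally uniformly in $r$.

Fix $\gamma>0$ and $0<r_1<r_2$. Consider the set of $(r,x,a)$ with $r_1<r<r_2$ at which $\omega\hat g_a<\omega\hat g_b-\gamma$. It is open, and its $\nu_n$-mass tends to zero by Assumption 2. It is therefore $\nu$-null, which gives the second property. ■

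From now on we study an arbitrary limit path. At least one point of each anchor pair is given to its active action, so $S_a(s)$ is bounded away from singularity, uniformly in $s$. Since least squares is a projection,

$$\theta_a^TS_a\theta_a\le\int_{\{a\text{ active}\}}g_a^2\,dm\le CL.$$

Active fitted values at anchors are therefore smaller than $L$ in absolute value. Consequently *both* points of each pair are given to the active action.

Define

$$B_a=\int\pi_s(x,a)\,\psi_a\psi_a^T\,dm,\qquad F_a=\int\pi_s(x,a)\,\psi_a(g_a-\hat g_a)\,dm.$$

Stack the two actions to form vectors $\theta,F\in\mathbb R^6$ and block diagonal matrices $S,B$. Both $S$ and $\theta$ are bounded and Lipschitz in $s$, and for almost every $s$,

$$S'=B-S,\qquad S\theta'=F.\tag{1}$$

We will also use the fact that, if $0\le\pi(y)\le1$ and $q$ is a positive multiple of $e^{-y}$ or of $e^y$, then

$$\Big(\int\pi q\,dy\Big)^2\le2\int\pi q^2\,dy.\tag{2}$$

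To see this, write the left side as twice an integral over pairs with $q(y')\le q(y)$, and integrate out $y'$.

Call a time $s$ *calm* if $\pi_s$ is greedy at almost every $x$ and

$$\kappa^{-2}F^TS^{-1}F+\operatorname{tr}(S^{-1}B)\le20.$$

**Lemma 3** *Every limit path has calm times arbitrarily far in the past.*

**Proof** Let $g_0$ be zero on the contacts and equal to the mean of the unique active action elsewhere. Put

$$\Phi(s)=\frac12\int\big(\max_a\hat g_a-g_0\big)^2dm.$$

Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Ties therefore cause no difficulty in differentiating $\Phi$, and

$$\Phi'=-F^T\theta'+G^T\theta',\qquad G_a=\int\pi_s(x,a)\,\psi_a(g_a-g_0)\,dm.$$

The only non-zero entry of $G_a$ is its $u$-entry, which is $\kappa\int\pi_se^{-y}dy$ taken over the contact of $a$. By (2), $G^TS^{-1}G\le2\kappa^2\operatorname{tr}(S^{-1}B)$. Using (1) and the Cauchy–Schwarz inequality, we obtain

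$$\Phi'\le-\tfrac12F^TS^{-1}F+\kappa^2\operatorname{tr}(S^{-1}B),\qquad(\log\det S)'=\operatorname{tr}(S^{-1}B)-6.$$

Both $\Phi$ and $\log\det S$ are bounded in $s$. Over intervals of growing length, the average of $\operatorname{tr}(S^{-1}B)$ therefore tends to $6$, and the average of $F^TS^{-1}F$ has upper limit at most $12\kappa^2$. Since $6+12<20$, every sufficiently long interval contains a calm time. ■

### 3.2 The Valley

Suppose that all six coefficients are positive. Let $\xi$ be the vector of their logarithms, and let $\nabla$ denote the gradient in $\xi$. Write

$$w_a=u_av_a,\qquad c_a=u_av_b,\qquad\text{so that}\quad w_1w_2=c_1c_2.$$

We call $(\eta_a,w_a,c_a)_{a=1,2}\in(0,\infty)^6$ the *shape*. It determines $\xi$ up to translation along $n=(0,1,-1,0,1,-1)$. The function

$$U_0=\sum_a\Big[5(\eta_a-1)^2+\frac12\int_{\mathbb R}(\eta_a-u_ae^{-y}-v_ae^y)_+^2\,dy+\frac{c_a}2\Big]$$

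depends only on the shape.

Let $2\ell_a$ be the length of the interval on which the integrand is positive. Thus $2\sqrt{w_a}\cosh\ell_a=\eta_a$ if $4w_a<\eta_a^2$, and $\ell_a=0$ otherwise. Direct integration gives

$$-\frac{\partial U_0}{\partial\eta_a}=10-\eta_a\big(10+2\ell_a-2\tanh\ell_a\big),\tag{3}$$

$$-\frac{\partial U_0}{\partial\log u_a}=p_a-\frac{c_a}2,\qquad-\frac{\partial U_0}{\partial\log v_a}=p_a-\frac{c_b}2.\tag{4}$$

Here $p_a=\frac12\eta_a^2k(\ell_a)$, and $k(\ell)=\tanh\ell-\ell\operatorname{sech}^2\ell$ increases strictly from $0$ to $1$.

The boosters confine the path at the ends of the valley. Define

$$H(u)=30\int_0^1(1-q)\min\big\{1,\sqrt{qu_0/u}\big\}\,dq,\qquad J(u)=\int_u^\infty H(u')\,\frac{du'}{u'}.$$

For $u\ge u_0$ we have $H(u)=8\sqrt{u_0/u}$ and $J=2H$. For $u\le u_0$ we have $8\le H\le15$ and $J\ge16$. Finally, put

$$U=U_0+\sum_a\big[J(u_a)+J(v_a)\big],\qquad\alpha_a=H(u_a)+\frac1{2N},\qquad\beta_a=H(v_a)+\frac1{2N}.$$

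Since $U_0$ is constant along $n$,

$$-n^T\nabla U=\sum_a\big[H(u_a)-H(v_a)\big].\tag{5}$$

**Lemma 4** *(i) The shapes with $U_0\le1$ form a compact set, and $U_0$ has a minimum $U_*\le1/4$. All critical points of $U_0$ have the same shape, and it satisfies $c_1=c_2=c_*>1/16$.*

*(ii) Let $N\to\infty$ along a sequence of points whose shapes remain in a compact set. Then $\nabla U\to0$ if and only if $U\to U_*$, and in that case $c_a\to c_*$.*

**Proof** (i) If $U_0\le1$, then $\frac12\le\eta_a\le\frac32$ and $c_a\le2$, and the integral term bounds $w_a$ away from zero. Compactness follows from $w_1w_2=c_1c_2$. At $\eta_a=1$, $u_a=v_a=\frac12$ we have $U_0=\frac14$.

At a critical point, (4) gives $c_1=c_2=2p_1=2p_2>0$. Hence both $\ell_a$ are positive, and with (3) we find

$$\eta_a=\frac5{5+\ell_a-\tanh\ell_a},\qquad\eta_1^2k(\ell_1)=\eta_2^2k(\ell_2)=\frac{\eta_1\eta_2}{4\cosh\ell_1\cosh\ell_2}.$$

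In particular, $\eta_ak(\ell_a)\cosh\ell_a\le\frac14$. If $\ell_a\ge1$, then $k(\ell_a)>\frac13$ and $\eta_a\cosh\ell_a\ge1$, which is impossible. So $\ell_a<1$.

We have $k'=2\ell\operatorname{sech}^2\ell\tanh\ell$, and hence $k\le\ell^2\tanh\ell$. On $(0,1)$ this gives $(\log k)'\ge2\operatorname{sech}^2(1)>0.8$, whereas $(\log\eta^2)'\ge-0.4$. Thus $\eta^2k$ is strictly increasing there, and $\ell_1=\ell_2$. Their common value $\ell$ is the unique solution of $4k(\ell)\cosh^2\ell=1$. Finally,

$$\sqrt{c_*}=\frac{\eta}{2\cosh\ell}>\frac{5/6}{2\cosh1}>\frac14.$$

(ii) If $U\to U_*$, then the shape converges to the minimiser and all four values of $J$ tend to zero. So $\nabla U\to0$.

Conversely, suppose that $\nabla U\to0$. The numbers $\log u_1,\log u_2,-\log v_1,-\log v_2$ differ by bounded amounts. Along subsequences, therefore, either both $H(u_a)$ or both $H(v_a)$ tend to zero. By (5), all four do. Hence $\nabla U_0\to0$, and (i) gives $U\to U_*$. ■

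Let $\Delta=\operatorname{diag}(\theta)$, and put $\widehat F=\Delta F$, $\widehat S=\Delta S\Delta$ and $\widehat B=\Delta B\Delta$. Equation (1) becomes $\widehat S\xi'=\widehat F$. Let $\mathcal O$ be the region in which $0<\eta_a<2$ and $|\log u_a|,|\log v_a|\le N-L/2$.

**Lemma 5** *If $\theta\in\mathcal O$ and the allocation is greedy, then $F_{\eta_a}=-\partial U/\partial\eta_a$ and*

$$u_aF_{u_a}=-\frac{\partial U}{\partial\log u_a}+\kappa\Big(\sqrt{c_a}-\frac14\Big)+\frac1{2N}+O(N^{-2}),$$

$$v_aF_{v_a}=-\frac{\partial U}{\partial\log v_a}+\frac1{2N}+O(N^{-2}).$$

**Proof** In $\mathcal O$, every point at which the greedy action changes lies inside $[-N,N]$. Extending the integrals to $\mathbb R$ and omitting the $u$- and $v$-anchors changes $u_aF_{u_a}$ and $v_aF_{v_a}$ by $O(e^{-L/2})=O(N^{-2})$, and leaves $F_{\eta_a}$ unchanged.

The $\eta$-anchors and windows give the corresponding terms of $-\nabla U_0$. On the other pieces, substitute $q=u_ae^{-y}$. The contributions of the contact, booster and target to $u_aF_{u_a}$ are, respectively,

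$$\int_0^{\sqrt{c_a}}(\kappa-q)\,dq=\kappa\sqrt{c_a}-\frac{c_a}2,\qquad\int_0^1(1-q)\rho\big(\log\tfrac{u_a}q\big)\,dq=\alpha_a,\qquad-\frac\kappa2\int_0^1q\,dq=-\frac\kappa4.$$

Likewise, the contact of $b$ contributes $-c_b/2$ to $v_aF_{v_a}$, and the $v$-booster contributes $\beta_a$. ■

The matrix $S$ depends on the whole past. The normal equations nevertheless bound it in terms of the present coefficients.

**Lemma 6** *Suppose that all coefficients are positive and $\eta_a<2$. For $M\ge2$, let*

$$I_a(M)=\int_{\mathbb R}\bar q\,\big(M\eta_a-(M-1)\bar q\big)_+\,dy,\qquad\bar q=u_ae^{-y}+v_ae^y.$$

*Then $I_a(2)\le4\eta_a^2$, and*

$$u_a^2S_{u_au_a}\le I_a(M)+CM\alpha_a,\qquad v_a^2S_{v_av_a}\le I_a(M)+CM\beta_a,\qquad\widehat S\preceq CI.$$

**Proof** On each piece involving $u_a$, let $-q$ be the term of $\hat g_a$ that contains $u_a$. Off the window, put $\bar q=q$. Then $\hat g_a-g_a=h-\bar q$, where $h$ is $\eta_a$ on the window, $1$ on the booster, $\kappa$ on the contact, and $0$ otherwise. The normal equation for $u_a$ is

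$$\int\mu_s\,q\,(h-\bar q)\,dm=0.\tag{6}$$

Hence $u_a^2S_{u_au_a}=\int\mu_s[q^2+Mq(h-\bar q)]\,dm$.

Where $h=0$, the bracket is non-positive. Elsewhere $0<q\le\bar q$, so the bracket is at most $q(Mh-(M-1)\bar q)_+$. This is at most $Mhq$, and it vanishes unless $q<2h$. The window therefore contributes at most $I_a(M)$, and the contact at most $2M\kappa^2\le CM\alpha_a$. The booster contributes at most $2M\rho(\log(u_a/2))\le CM\alpha_a$. The argument for $v_a$ is the same.

Treating the two terms of the factor $\bar q$ separately gives $I_a(2)\le2\int_0^{2\eta_a}(2\eta_a-q)\,dq=4\eta_a^2$.

Lastly, the normal equation for $\eta_a$ reads $\eta_aS_{\eta_a\eta_a}=10+\int\mu_s\bar q\,dy$, with the integral over the window. This is at most $C$, by (2) and the bounds just proved with $M=2$. All diagonal entries of $\widehat S$ are thus at most $C$. ■

The next lemma is the global part of the argument. It makes no assumption about where the path has been.

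**Lemma 7** *For every $\delta>0$ and all sufficiently large $N$, at every calm time of every limit path, all coefficients are positive and $U\le U_*+\delta$.*

**Proof** Take any sequence of calm times of limit paths with $N\to\infty$. It suffices to show that the coefficients are eventually positive and that $U\to U_*$ along a subsequence. By the Cauchy–Schwarz inequality, each coordinate $i$ satisfies

$$|F_i|\le5\kappa\sqrt{S_{ii}}.\tag{7}$$

*Step 1: positivity.* Suppose that $u_a\le e^{-N}/2$. Action $a$ is then selected on its whole $u$-booster, which contributes at least $9e^N$ to $F_{u_a}$. The window contributes a non-negative amount. The contact, target and anchors together contribute at least $-e^N$. Since $S_{u_au_a}\le Ce^{2N}$, this contradicts (7). So $u_a>e^{-N}/2$, and similarly $v_a>e^{-N}/2$.

Since $S_{\eta_a\eta_a}\le10+2N$ and $\kappa\sqrt N\to0$, (7) also gives

$$F_{\eta_a}=10(1-\eta_a)-\int_{-N}^N(\eta_a-u_ae^{-y}-v_ae^y)_+\,dy=o(1).\tag{8}$$

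Thus $0<\eta_a\le1+o(1)$. Lemma 6 and (7) now show that $\widehat F=O(\kappa)$.

*Step 2: $\theta\in\mathcal O$.* If $u_a\ge2e^N$, the integrand in (6) is non-positive everywhere and negative at the anchors, which is impossible. So $u_a<2e^N$, and similarly $v_a<2e^N$.

Suppose that $u_a\le e^{-5}u_0$. The booster contributes at least $30\int_{e^{-5}}^{1/2}(1-q)\,dq>10$ to $u_aF_{u_a}$. The other pieces contribute at least $-c_a/2-o(1)$. Hence $c_a\ge19$ and $v_b\ge1/u_0$.

The booster then contributes $o(1)$ to $v_bF_{v_b}$, and the window contributes less than $1$. The contact contributes $-(c_a-v_b^2e^{-2N})/2<-7$. This contradicts $\widehat F=O(\kappa)$.

The same argument excludes $v_b\le e^{-5}u_0$, because the contact would then contribute at most $2\kappa+\int_2^{\sqrt{19}}(\kappa-q)\,dq<-7$ to $u_aF_{u_a}$.

The switching point $\frac12\log(u_a/v_b)$ of each contact therefore lies in $(-N,N)$. The equation for $v_b$ gives $(c_a-4)/2\le17+o(1)$, so $c_a\le C$. It follows that every $u_a$ and $v_a$ lies in $[e^{-5}u_0,C/u_0]$, and $\theta\in\mathcal O$.

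*Step 3: balance equations.* Pass to a subsequence along which $\eta_a$, $c_a$ and $\ell_a\in[0,\infty]$ converge. Since $\alpha_a\ge1/(2N)$, we have $\kappa\sqrt{M\alpha_a}=O(\sqrt MN^{-1/4})\,\alpha_a$, and likewise for $\beta_a$. Lemmas 5 and 6, with (4) and (7), give

$$p_a+(1+o(1))\alpha_a-\frac{c_a}2+\kappa\Big(\sqrt{c_a}-\frac14\Big)=O(\kappa\eta_a),\tag{9a}$$

$$p_a+(1+o(1))\beta_a-\frac{c_b}2=O(\kappa\eta_a).\tag{10a}$$

We write (9b) and (10b) for these equations with the actions exchanged.

If $\ell_a\to0$, the right-hand sides can be replaced by $o(\kappa)$. Indeed, $\bar q\ge\eta_a\cosh(y-y_0)/\cosh\ell_a$ for some $y_0$. For fixed $M$, the integrand of $I_a(M)$ is thus eventually at most $C$ and supported on an interval of length at most $CM^{-1/2}$. It remains to let $M$ grow sufficiently slowly.

Call action $a$ *wide* if $\ell_a\to\infty$. By (3) and (8), a wide action has $\eta_a\sim5/\ell_a$, and hence $p_a\sim\eta_a^2/2$. If $a$ is not wide, then $\eta_a$ and $w_a$ are bounded away from zero.

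*Step 4: no action is wide.* Suppose that $a$ is wide. Since $\kappa\eta_a=o(\eta_a^2+1/N)$, equation (10a) gives $c_b\ge(1-o(1))\eta_a^2$. Therefore

$$\frac{u_b}{u_a}=\frac{c_b}{w_a}\ge(1-o(1))\,e^{2\ell_a}\to\infty.\tag{11}$$

This cannot also hold with the actions exchanged, so $b$ is not wide.

Whenever $p_b>0$ we have $w_b<1$, and so $c_a=w_bu_a/u_b=o(\eta_a^2)$ by (11). Equation (10b) then gives $p_b\to0$, and hence $\ell_b\to0$. Applying (10b) again with the improved error term gives

$$p_b=o(c_b+\kappa).$$

Next, $c_b\to0$. Otherwise (9b) and (10a) would keep $\alpha_b$ and $\beta_a$ away from zero. This would force $u_b,v_a=O(u_0)$, and so $c_b\to0$ after all. Equation (9b) now yields

$$H(u_b)\sim\alpha_b\sim\frac{c_b}2+\frac\kappa4\to0.$$

In particular, $u_b\le Cu_0/\kappa^2$. Since $w_b$ is bounded below, $v_b\ge1$ eventually, and so $\beta_b=O(1/N)=o(\kappa)$. By (10b), $c_a=o(\alpha_b)$. By (9a), it follows that $H(u_a)=O(H(u_b))$.

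On the other hand, $H(u_a)\ge\min\{8,\,H(u_b)\sqrt{u_b/u_a}\}$. By (11), $H(u_a)/H(u_b)\to\infty$, which is a contradiction.

*Step 5: conclusion.* Both $\eta_a$ and both $w_a$ are now bounded away from zero. Since $c_a\le C$ and $w_1w_2=c_1c_2$, the shapes remain in a compact set. Lemma 5 and $\widehat F=O(\kappa)$ give $\nabla U\to0$. By Lemma 4, $U\to U_*$. ■

### 3.3 Drift Along the Valley

We now show that a path cannot leave the valley, and that it is carried to the far end.

**Lemma 8** *For all sufficiently large $N$, every limit path satisfies $\log u_a(s)\ge N-CN^{3/4}$ for both actions and all $s$.*

**Proof** For $0<\delta\le\frac12$, let $K_\delta=\{U\le U_*+\delta\}$. On $K_{1/2}$ the shape lies in a fixed compact set and $u_a,v_a\ge u_0$. Hence $K_{1/2}\subset\mathcal O$ and $|\log u_1-\log u_2|\le C$ there. The $\eta$-anchors and the contacts alone show that $\widehat B\succeq\zeta_0I$ on $K_{1/2}$, for an absolute constant $\zeta_0>0$.

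By Lemmas 4 and 5, we have $|\widehat F|\le\zeta_0/4$ on $K_\delta$ if $\delta$ is a small enough constant and $N$ is large. Start at a calm time. Lemma 7 places the path in $K_{\delta/2}$, and $\operatorname{tr}(S^{-1}B)\le20$ gives $\widehat S\succeq\widehat B/20$.

Let $\zeta(s)$ be the smallest eigenvalue of $\widehat S$. With $\Xi=\operatorname{diag}(\xi')$, we have

$$\widehat S'=\widehat B-\widehat S+\Xi\widehat S+\widehat S\Xi.$$

Evaluate this on a unit eigenvector for $\zeta$, and use $|\xi'|\le|\widehat F|/\zeta$. Almost everywhere, while the path is in $K_\delta$,

$$\zeta'\ge\zeta_0-\zeta-2|\widehat F|\ge\zeta_0/2-\zeta.$$

The bound $\zeta\ge\zeta_0/20$ therefore persists. By Lemma 6, the eigenvalues of $\widehat S$ stay in $[1/C_1,C_1]$ for an absolute constant $C_1$. Consequently, for any differentiable function $W$,

$$|\widehat F+\nabla W|\le\frac{|\nabla W|}{2C_1^2}\quad\Longrightarrow\quad W'\le-\frac{|\nabla W|^2}{2C_1}.\tag{12}$$

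On $K_\delta\setminus K_{\delta/2}$, Lemma 4 bounds $|\nabla U|$ away from zero, uniformly in large $N$. Lemma 5 gives $\widehat F+\nabla U=O(\kappa)$. By (12), $U$ decreases in this region, so the path never leaves $K_\delta$. Calm times occur arbitrarily far in the past. The path therefore lies in $K_\delta$, and the eigenvalue bounds hold, for all $s\in\mathbb R$.

Now let $\Gamma=\sqrt{c_*}-\frac14>0$, and take

$$W=U-\Gamma\kappa(\log u_1+\log u_2).$$

By Lemmas 4 and 5, we may choose the constant $\delta$ so small that $|\widehat F+\nabla W|\le\Gamma\kappa/(4C_1^2)$ on $K_\delta$ for large $N$. Put

$$W_0=U_*+1-2\Gamma\kappa(N-3L).$$

If $W>W_0$, then $\log u_1\le N-2L$, and so $H(v_a)\le Ce^{-L/2}=o(\kappa)$ for both actions. By (5), $-n^T\nabla W\ge\Gamma\kappa$, whence $|\nabla W|\ge\Gamma\kappa/2$. Then (12) gives $W'\le-\Gamma^2\kappa^2/(8C_1)$.

If $W$ ever exceeded $W_0$, it would therefore grow without bound backwards in time. This is impossible, because $W$ is bounded on $K_\delta$. So $W\le W_0$ at all times. Since $U\ge U_*$, we conclude that

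$$\log u_1+\log u_2\ge2(N-3L)-\frac1{\Gamma\kappa}.$$

The lemma follows because $\log u_1$ and $\log u_2$ differ by at most $C$. ■

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-linear problem with two actions, $d=4$ and $|f_a|\le1$ with the following property. For every $\lambda>0$, every noise distribution allowed in §1.1, and every policy satisfying Assumptions 1 and 2,*

$$\liminf_{T\to\infty}\frac{R_T}T\ge1-\varepsilon\quad\text{almost surely.}$$

*If the means are replaced by their linear approximations $\phi_a^T\theta_a^\circ$, then every policy satisfying the two assumptions has $R_T/T\to0$ almost surely.*

**Proof** Use the problem of §2 with $N$ large. On the target of action $a$, the passive action has the strictly larger fitted value whenever $y<\log u_a$. By Lemma 8, every limit path gives the passive action all but a fraction $CN^{-1/4}\le\varepsilon/2$ of each target. Each such selection has regret $1$, and the targets have probability $1-\varepsilon/2$.

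Apply Lemma 2 to a sequence of horizons along which $R_T/T$ approaches its lower limit. That limit is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$.

Lemma 1 does not use the means of active actions, so it also applies to the exactly linear problem. Together with the martingale strong law, it gives $\hat\theta_{t,a}\to\theta_a^\circ$. Assumption 2 then implies that $R_T/T\to0$. ■

For comparison, uniformly random selection has long-run regret at most $\frac12+\varepsilon$ per round on this problem.

May et al. (2012) use the criterion of Yang and Zhu (2002), which asks that $\sum_{t\le T}f_{a_t}(x_t)/\sum_{t\le T}f^*(x_t)\to1$. To express Theorem 1 in these terms, add the known offset $1$ to all rewards and fitted values. The upper limit of the ratio is then almost surely at most $1-(1-\varepsilon)/(1+\varepsilon)\le2\varepsilon$.

### 3.4 One Estimated Action

Suppose now that $f_2$ is known and is used in place of $\hat f_{t,2}$. Call $\pi:\mathcal X\to[0,1]$ *greedy for $\theta$* if it equals $1$ where $\phi_1^T\theta>f_2$ and $0$ where $\phi_1^T\theta<f_2$. The next assumption plays the role of the anchors.

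**Assumption 3** *There is a $\gamma>0$ such that $\mathbb E[\pi\phi_1\phi_1^T]\succeq\gamma I$ for every $\theta$ and every $\pi$ that is greedy for $\theta$.*

**Theorem 2** *Consider an $\varepsilon$-linear problem of any dimension, with $f_2$ known and Assumption 3 in force. There is a policy, depending on the problem, that satisfies Assumption 1 for action $1$, satisfies Assumption 2, and has $\lim R_T/T\le\sqrt2\,\varepsilon$ almost surely.*

**Proof** Define

$$\Lambda(\theta)=\mathbb E\Big[\big(\max\{\phi_1^T\theta,f_2\}-f_1\big)^2-(f_2-f_1)_+^2\Big].$$

The integrand lies between $0$ and $(\phi_1^T\theta-f_1)^2$. Assumption 3 makes $\Lambda$ coercive. It therefore has a minimiser $\theta^*$, and $\Lambda(\theta^*)\le\varepsilon^2$.

As $\pi$ ranges over the allocations greedy for $\theta^*$, the vectors $2\mathbb E[\pi(\phi_1^T\theta^*-f_1)\phi_1]$ form a compact convex set. Given a direction $e$, break ties in favour of action $1$ exactly when $\phi_1^Te>0$. The inner product of the resulting vector with $e$ is the directional derivative of $\Lambda$, and so is non-negative. By separation, the set contains zero.

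Thus some greedy $\pi$ has $\theta^*$ as its weighted least-squares solution. In particular, $\mathbb E[\pi(\phi_1^T\theta^*-f_1)^2]\le\varepsilon^2$.

Select action $1$ with probability $\pi(x_t)$, independently over rounds. The strong law gives $\hat\theta_{t,1}\to\theta^*$, and both assumptions follow. When action $1$ is selected, the regret is at most $|\phi_1^T\theta^*-f_1|$. When action $2$ is selected, the squared regret equals the integrand of $\Lambda(\theta^*)$. The mean squared regret per round is therefore at most $2\varepsilon^2$, and the result follows. ■

## 4. Case Studies

We verify Assumptions 1 and 2 on the problem of §2. None of the arguments uses the means of active actions, so they also apply to the exactly linear version.

We use the conditional Borel–Cantelli lemma (Breiman, 1992, Corollary 5.29). It states that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities given the past have an infinite sum.

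### 4.1 LTS and OBS

Fix $\sigma>0$. At time $t$, draw independently for the two actions

$$Q_{t,a}\sim\mathrm N\big(\hat f_{t,a}(x_t),\ \sigma^2\phi_a(x_t)^TV_{t,a}^{-1}\phi_a(x_t)\big).$$

LTS, the contextual form of the rule of Thompson (1933), maximises $Q_{t,a}$. OBS maximises $\max\{Q_{t,a},\hat f_{t,a}(x_t)\}$.

**Proposition 1** *For all $\lambda,\sigma>0$, LTS and OBS satisfy Assumptions 1 and 2 on the problem of §2. Theorem 1 therefore applies to both.*

**Proof** Suppose that $(V_{t,b})_{44}$ stays bounded. The fourth feature takes finitely many values, so the posterior of its coefficient eventually stops changing. In an anchor pair of action $a$, at least one point has $\hat f_{t,a}\le0$. There, action $b$ is selected with probability at least $\frac12\mathbb P(Q_{t,b}>0)$, which is eventually a positive constant. So $b$ is selected at the pair infinitely often, a contradiction. Hence $(V_{t,b})_{44}\to\infty$ and $(\hat\theta_{t,b})_4\to-1$.

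For large $t$, each anchor pair of $a$ now contains a point with $\hat f_{t,a}\ge0>\hat f_{t,b}$. Both algorithms select $a$ there with probability at least $\frac14$. Every pair is therefore sampled infinitely often by its active action, which proves Assumption 1.

The sampling variances consequently tend to zero uniformly in $x$. So does the conditional probability of selecting an action whose fitted value is more than $\gamma$ below the largest. The martingale strong law gives Assumption 2. ■

### 4.2 LinUCB and Undirected Exploration

LinUCB maximises $\hat f_{t,a}(x_t)+\sigma_t\|\phi_a(x_t)\|_{V_{t,a}^{-1}}$. The $e_t$-greedy policy selects uniformly at random with probability $e_t$, and greedily otherwise.

**Proposition 2** *On the problem of §2, Assumptions 1 and 2 hold for LinUCB with deterministic radii satisfying $\sigma_t\uparrow\infty$ and $\sigma_t^2\log t=o(t)$. They also hold for the $e_t$-greedy policy if $e_t\to0$ and $\sum_te_t=\infty$.*

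**Proof** For LinUCB, a round counted in Assumption 2 has $\|\phi_{a_t}(x_t)\|_{V_{t,a_t}^{-1}}\ge\gamma/\sigma_t$. For bounded features in fixed dimension, the squares of these norms, capped at $1$, sum to $O(\log T)$ over $t\le T$ (Abbasi-Yadkori et al., 2011, Lemma 11). There are thus $O(\sigma_T^2\log T)=o(T)$ such rounds.

If $(V_{t,b})_{44}$ stayed bounded, action $a$ would be selected at every late visit to its anchors, and its bonus there would be $o(\sigma_t)$. The index of $b$ would be of order $\sigma_t$, so $b$ would win at the point with $\hat f_{t,a}\le0$. This is a contradiction, and Lemma 1 now gives Assumption 1.

For the $e_t$-greedy policy, $\sum_te_t=\infty$ ensures that both actions are selected infinitely often at every anchor. The condition $e_t\to0$ gives Assumption 2. ■

## 5. Discussion

Infinite exploration, greediness in the limit and an almost correct linear model do not together guarantee an almost optimal average reward. The failure occurs with the smallest possible number of actions, and it is not caused by unlucky early observations. Assumptions 1 and 2 concern only the tail of the process, so a finite initial phase of exploration cannot prevent it. A policy that is robust on every nearly linear problem must give up one of these assumptions or change its estimator, as the robust algorithms cited in §1.3 do.

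The example has limitations. The features depend on the action and span scales that are exponentially far apart in $N$, which is polynomial in $1/\varepsilon$. The estimates are not projected onto a bounded set, and they become very large. We give no bound on the time at which the failure becomes visible. Theorem 2 only rules out examples that defeat every GLIE policy; it is not a guarantee for LTS or OBS. We have not determined whether four features are necessary, or whether the two actions can be given the same features.
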